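# Juggling a Stick Using a Hoop

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slender stick can be juggled around the vertical axis by measuring eight states and choosing three inputs at every impulse. We ask whether a frictionless horizontal hoop can take the place of the juggler. Each steady juggling motion that satisfies an explicit clearance condition is shown to be a free motion of the stick bouncing elastically in a fixed hoop. Its linear stability is governed by a cubic polynomial, and sufficiently upright nonplanar motions are linearly stable. For almost every sufficiently small hoop radius, the stick never falls out of the fixed elastic hoop for a set of initial states of positive measure. The hoop is then allowed to move vertically. For every coefficient of restitution in $(0,1]$, almost every steady motion can be locally exponentially stabilized with this one actuator, using only the times of impact. Stabilization is up to rotation about the vertical axis and at fixed vertical angular momentum, which the hoop cannot change.

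## Nomenclature

| Symbol | Meaning |
|---|---|
| $e$ | coefficient of restitution |
| $g$ | gravitational acceleration |
| $\mathbf h$; $(\rho,\vartheta,h_z)$ | center-of-mass of the stick; its cylindrical coordinates |
| $\ell,\ m,\ J$ | length, mass and transverse moment of inertia of the stick |
| $\mathbf n$; $(\beta,\alpha)$ | unit vector along the stick; its inclination and azimuth |
| $E,\ L$ | energy; total angular momentum about the axis of the hoop |
| $R,\ Z$ | radius and height of the hoop |
| $\beta^*,\ \Delta\alpha^*,\ \delta^*$ | steady inclination at impact, precession per flight, and time of flight |
| $r^*$ | steady distance from the center-of-mass to the point of impact |

## 1 Introduction

Juggling sustains the motion of an object through intermittent impacts. How much sensing and actuation it requires has been studied in detail for point masses. A ball has stable elastic orbits in a fixed wedge [6], and a vibrating concave paddle juggles a ball without sensors [7]. Ronsse, Lefèvre and Sepulchre [8] stabilized a point mass in an actuated planar wedge by measuring only the times of impact.

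Less is known for a stick. Schaal and Atkeson [5] gave an open-loop planar strategy without a complete dynamic model, and the planar designs in [2–4] use state feedback. Khandelwal, Kant and Mukherjee [1] found a three-parameter family of steady juggling motions in three dimensions. They stabilized these motions by measuring eight states and controlling the magnitude, location and direction of each impulse. They also made two observations. The steady impulses do no work, and as the precession per flight tends to zero the motion becomes that of a stick sliding on a hoop.

These observations suggest a question: *can the hoop do the juggling, without passing to the limit?* For a slender stick and a thin frictionless hoop, we obtain the following answers.

- Every steady motion of [1] is produced by a vertically moving hoop. If impacts are elastic and a clearance condition holds, the hoop can be fixed (Theorem 1).
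- In the fixed elastic hoop, sufficiently upright nonplanar motions are linearly stable. For almost every small radius, a set of initial states of positive measure bounces forever (Theorem 2).
- For each $e\in(0,1]$, almost every steady motion can be locally exponentially stabilized by moving the hoop vertically and measuring impact times. This holds up to rotation and at fixed $L$ (Theorem 3).

The use of impact times as the output is taken from [8]. Here that output must reveal the state of an extended body in space. Related ways of opposing gravity use an oscillating sleeve around an elastic rod [9] or no-slip collisions in a cylinder [10]. Theorem 2 involves no forcing, flexibility or tangential impulse.

Sections 2 and 3 set up the problem and realize the steady motions. Section 4 linearizes the hybrid dynamics. Sections 5 and 6 treat the fixed and the actuated hoop. Section 7 gives explicit results at large inclinations for planar juggling and steady precession.

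## 2 Problem Description

As in [1], the stick has no moment of inertia about its own axis, and its configuration is $q=(\mathbf h,\mathbf n)$. In flight, $\mathbf h$ follows a parabola and $\mathbf n$ moves uniformly along a great circle.

A *steady motion* repeats itself, rotated by $\Delta\alpha^*$ about the vertical axis, after each flight and each impulse normal to the stick. We parametrize the steady motions of [1] by

$$\beta^*\in(0,\pi/2),\qquad \Delta\alpha^*\in(0,\pi],\qquad r^*\in(0,\ell/2).$$

The motion is planar when $\Delta\alpha^*=\pi$. Unless stated otherwise, units are chosen so that $m=J=1$ and $\delta^*=2$. We write $r=r^*$ and

$$s=\sin\beta^*,\quad c=\cos\beta^*,\quad A=\sin\frac{\Delta\alpha^*}{2},\quad B=\cos\frac{\Delta\alpha^*}{2},$$

$$\sigma=\arcsin(sA),\qquad \eta=\frac{\sigma}{\sin\sigma\cos\sigma}.$$

Let $h$ be the value of $\rho$ at an impulse. The steady-state formulas of [1, Section 5.1] then give

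$$h=\frac{\eta sc^2}{r},\qquad g=\frac{\eta s^2cA^2}{r},\qquad (\dot\rho,\dot h_z,\dot\beta)^{\mp}=\pm\,(hA^2,\,-g,\,\eta scA^2), \tag{1}$$

where the superscripts $-$ and $+$ mean before and after the impulse. The rates $\dot\vartheta$ and $\dot\alpha$ do not jump. The points of impact lie on a horizontal circle of radius

$$R=h+rs. \tag{2}$$

We place a hoop on this circle, at height zero, and thread the stick through it. The hoop is either fixed or follows an imposed vertical motion $Z(t)$. The objective is to sustain the steady motion using the hoop alone.

## 3 System Dynamics

### 3.1 Impulsive Dynamics

The line of the stick meets the plane of the hoop at the horizontal position

$$\mathbf d=\mathbf h+r_c\mathbf n-Z\mathbf e_z,\qquad r_c=(Z-h_z)/\cos\beta.$$

With $\psi=\alpha-\vartheta$ and $D=(Z-h_z)\tan\beta$, this point is inside the hoop when

$$f(q,t)=R-|\mathbf d|=R-\sqrt{\rho^2+2\rho D\cos\psi+D^2} \tag{3}$$

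is positive. At $f=0$ the generalized momentum $p$ obeys Newton's impact law

$$p^+-p^-=\Lambda\,d_qf,\qquad \dot f^+=-e\dot f^-. \tag{4}$$

At fixed time, the variation of $\mathbf d$ is the projection of $d\mathbf h+r_c\,d\mathbf n$ along $\mathbf n$ onto the horizontal plane. Hence (4) describes an impulse at the contact point that is normal to both the stick and the wire. It is an input of the kind allowed in [1].

Rotational symmetry implies that $L$ is conserved for every $Z(t)$ and every $e$. The energy satisfies

$$E^+-E^-=-\Lambda f_t-\mathcal D,\qquad \mathcal D=-\Lambda\dot f^--\tfrac12\Lambda^2|\nabla f|^2, \tag{5}$$

where the gradient is taken in the kinetic energy metric. Under Newton's law the loss is

$$\mathcal D=\frac{1-e}{2(1+e)}\Lambda^2|\nabla f|^2. \tag{6}$$

### 3.2 Steady-State Dynamics

**Theorem 1.** *For every $e\in(0,1]$, every steady motion is a motion of the stick in the hoop (2), for some smooth $\delta^*$-periodic height $Z^*(t)$. If $e=1$ and*

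$$g\,\delta^{*2}\tan\beta^*<16R, \tag{7}$$

*then one may take $Z^*\equiv0$. Condition (7) holds whenever $A\tan\beta^*\le2$.*

*Proof.* At a steady impact,

$$d_qf=-d\rho+(s/c)\,dh_z-(r/c)\,d\beta.$$

Thus (1) satisfies the first equation in (4) with $\Lambda^*=2hA^2$. Moreover $\dot f^\pm=\pm hA^2(1+r^2)/c^2-\dot Z s/c$. The second equation therefore holds when $\dot Z$ equals

$$w^*=\frac{1-e}{1+e}\,\frac{g(1+r^2)}{s^2}.$$

It remains to exclude contact during a flight $-1<t<1$. In suitable axes the horizontal position of the center-of-mass is $(hB,hAt)$, and

$$\mathbf n=\frac{\cos\sigma t}{\cos\sigma}(sB,0,c)+(0,\sin\sigma t,0).$$

Put $v=(Z-h_z)s/c$ and $\chi=\tan(\sigma t)/(t\tan\sigma)\in(0,1]$. Then

$$\mathbf d=\big(B(h+v),\ At(h+\chi v)\big).$$

Since $h+\chi v$ lies between $h$ and $h+v$, we have $f>0$ whenever $|h+v|<R$.

For a fixed hoop, $h+v=R-\tfrac12g(1-t^2)\tan\beta^*$, so (7) suffices. The last assertion follows from $g\tan\beta^*=hA^2\tan^2\beta^*$ and $h<R$.

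For a moving hoop, the heights $Z$ with $f>0$ form an interval at each instant, because $|\mathbf d|$ is convex in $Z$. This interval contains $h_z(t)$. Just before and after an impact time $t_k^*$ it also contains $w^*(t-t_k^*)$, because $\dot f^-<0<\dot f^+$. A periodic partition of unity joins these choices into $Z^*$. ∎

## 4 Hybrid Dynamic Model

### 4.1 Linearization

We first take the hoop to be fixed and elastic. Following the classical variational approach [11], we obtain the linearized dynamics from the second variation of the action.

For a quantity evaluated at the two ends of a flight, a bar denotes the mean and a hat denotes half the increment. The action of a flight is

$$\mathcal L=\frac{d_1^2+d_2^2+\hat h_z^2}{\hat t}-2g\hat t\,\bar h_z-\frac{g^2\hat t^{\,3}}{3}.$$

Here $2d_1$ is the horizontal distance covered by $\mathbf h$ and $2d_2$ is the arc covered by $\mathbf n$:

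$$d_1^2=\bar\rho^2\sin^2\hat\vartheta+\hat\rho^2\cos^2\hat\vartheta,\qquad \sin^2d_2=\sin^2\bar\beta\sin^2\hat\alpha+\sin^2\hat\beta\cos^2\hat\alpha.$$

The momentum and energy balances state that $\sum_k[\mathcal L_k+\Lambda_kf(q_k)]$ is stationary in the impact configurations and times.

Let $(x_k,z_k,b_k,\tau_k)$ be the variations of $(\rho,h_z,\beta,t)$ at impact $k$. Let $(y_k,a_k,T_k)$ be the variations of $(h\hat\vartheta,s\hat\alpha,\hat t)$ in the following flight. Other variations carry a tilde. The contact condition and the definition of $\psi$ give

$$cx_k+rb_k=sz_k,\qquad \psi_{k+1}-\psi_k=2(a_k/s-y_k/h). \tag{8}$$

Define the linear forms

$$u_1=Ax+By-hAT,\qquad u_2=Ay-Bx,$$

$$u_3=\frac{cAb+Ba}{\cos\sigma}-\sigma T,\qquad u_4=\frac{cAa-Bb}{\cos\sigma},\qquad u_5=z+gT,$$

and the quadratic forms

$$
\begin{aligned}
G&=u_1^2-u_2^2+u_3^2-\eta u_4^2-u_5^2,\\
M(x,z,b)&=B^2(x^2+\eta b^2)+z^2+\frac{2\eta sA^2}{r}\,b\,(z-rsb),\\
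N(y,a)&=\frac{A^2(\eta c^2a-ry)^2}{r^2+\eta c^2}.
\end{aligned}\tag{9}
$$

Evaluate the $u_j$ at $(\bar x,\bar z,\bar b,y,a,T)$. The quadratic Taylor terms of $d_1^2/\hat t$, of $d_2^2/\hat t$, and of the rest of $\mathcal L$ are, respectively,

$$B^2(\bar x^2+\hat x^2)+u_1^2-u_2^2,\qquad \eta B^2(\bar b^2+\hat b^2)+u_3^2-\eta u_4^2,\qquad \bar z^2+\hat z^2-u_5^2.$$

The quadratic term of (3) is $b(z-rsb)/c^2+hrs\,\psi^2/(2R)$. Multiply it by $\Lambda^*$ and use $\bar x^2+\hat x^2=(x_k^2+x_{k+1}^2)/2$. The quadratic part of the action is then $\sum_k(G_k+M_k+N_k)$, where $N_k=N(h\tilde\vartheta_k,s\tilde\alpha_k)$ is a positive multiple of $\psi_k^2$.

The linearized momentum equations are therefore

$$
\begin{aligned}
\partial M_k+\tfrac12(\partial G_{k-1}+\partial G_k)&=\tilde\Lambda_k\,(1,-s/c,r/c), &\quad \partial&=\partial_{(x,z,b)},\\
\partial N_k+\tfrac12(\partial G_{k-1}-\partial G_k)&=0, & \partial&=\partial_{(y,a)}.
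\end{aligned}\tag{10}
$$

In a flight, the variations of energy and angular momentum are

$$
\begin{aligned}
\tilde E&=-\tfrac12\partial_TG=hAu_1+\sigma u_3+gu_5,\\
\tilde L&=\tfrac12(h\partial_y+s\partial_a)G=h(Bu_1-Au_2)+\frac{s(Bu_3-\eta cAu_4)}{\cos\sigma}.
\end{aligned}\tag{11}
$$

For the fixed elastic hoop, the remaining equation is $\tilde E_k=\tilde E_{k-1}$.

### 4.2 Multipliers of the Poincaré Map

Fix $E$ and $L$, and identify states that differ by a rotation about the vertical axis. This is the juggler's frame of [1]. The map from one impact to the next is an analytic symplectic map $\mathbb P$ in six dimensions, and the steady motion is a fixed point. We call the motion *elliptic* if its six multipliers are distinct and lie on the unit circle. An elliptic motion is linearly stable.

On the five-dimensional space of vectors $(x,z,b,y,a,T)$ with $cx+rb=sz$, define

$$Q_\mu=G+(1+\mu)M+(1+\mu^{-1})N, \tag{12}$$

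$$P(\mu)=\mu\det Q_\mu,\qquad P_0(\mu)=\mu\det\big(Q_\mu|_{T=0}\big).$$

On this space $M$ has rank at most two and $N$ has rank one. Hence $P$ and $P_0$ are polynomials of degree at most three.

**Proposition 1.** *A number $\lambda\ne0,\pm1$ is a multiplier of $\mathbb P$ if and only if $P(\mu)=0$, where*

$$\mu=-\left(\frac{\lambda-1}{\lambda+1}\right)^2.$$

*In particular, the motion is elliptic if $P$ has three distinct positive roots and is not identically zero.*

*Proof.* An eigenvector corresponds to a solution of the form

$$(x,z,b)_k=\lambda^k(x,z,b),\qquad (y,a,T)_k=\lambda^k\,\frac{1+\lambda}{2}\,(y,a,T). \tag{13}$$

By (8), $\psi_k=\lambda^k\frac{\lambda+1}{\lambda-1}(a/s-y/h)$. Substitute into (10) and $\tilde E_k=\tilde E_{k-1}$, using

$$\frac{(1+\lambda)^2}{4\lambda}=\frac1{1+\mu},\qquad -\frac{(\lambda-1)^2}{4\lambda}=\frac1{1+\mu^{-1}}.$$

The resulting equations say that $(x,z,b,y,a,T)$ is in the kernel of $Q_\mu$.

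Conversely, a nonzero kernel vector gives a solution that is not a combination of a rotation and a time shift. It has $\tilde E=\tilde L=0$, since these quantities are both conserved and proportional to $\lambda^k$.

Finally, a positive root $\mu=\tan^2(\theta/2)$ gives the two multipliers $\exp(\pm i\theta)$. ∎

The following lemma is proved in the Appendix.

**Lemma 1.** *Fix $r>0$ and $\Delta\alpha^*\in(0,\pi)$. Put*

$$\mu_0=\frac{A^2}{B^2},\qquad \nu=\sqrt{\frac{2(1+3r^2)}{r^2(1+r^2)}}.$$

*For small $s>0$, $P$ has three simple positive roots,*

$$\mu_1=\frac{s^2A^2}{r^2}+O(s^4),\qquad \mu_{2,3}=\mu_0\pm\frac{sA^2\nu}{B^3}+O(s^2). \tag{14}$$

*They are analytic in $(s,\Delta\alpha^*,r)$ up to $s=0$. If $\Delta\alpha^*<\pi/2$, then $P_0$ also has three simple positive roots, tending to $0$, $\mu_0$ and $\mu_0$.*

## 5 Juggling with a Fixed Hoop

**Theorem 2.** *Fix $m$, $J$, $\ell$ and $g$ in physical units, and let the hoop be fixed and elastic.*

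*(a) For each $\Delta\alpha^*\in(0,\pi)$ and $r^*\in(0,\ell/2)$, the steady motion is elliptic for all sufficiently small $\beta^*$.*

*(b) There is $R_0>0$ such that, for almost every $R\in(0,R_0)$, the initial states from which the stick stays threaded through the hoop for all time form a set of positive measure in the ten-dimensional state space.*

We use the classical KAM theorem for maps [12, Section 6.3; 13] in the following form. Let a symplectic map of $\mathbb T^n\times\mathcal U$, with $\mathcal U$ a box, have the generating function

$$\varphi\cdot p'+\mathcal S_0(p')+\varepsilon\,\mathcal S_1(\varphi,p',\varepsilon).$$

Suppose that $\mathcal S_0$ and $\mathcal S_1$ are real-analytic and uniformly bounded on a fixed complex neighborhood, that $\mathcal S_1$ is periodic in $\varphi$, and that the Hessian of $\mathcal S_0$ is nonsingular. Then the measure of the complement of the invariant tori tends to zero with $\varepsilon$.

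*Proof of Theorem 2.* (a) Condition (7) holds for small $s$, so Proposition 1 and Lemma 1 apply. The multipliers are $\exp(\pm i\theta_j)$, with

$$\theta_1=2sA/r+O(s^3),\qquad \theta_{2,3}=\Delta\alpha^*\pm sA\nu+O(s^2).$$

(b) Fix one pair $(\Delta\alpha^*,r^*)$. As $s$ runs through small positive values, the radius (2) covers an interval $(0,R_0)$. During these motions $r_c=r+O(s^2)$, so the stick stays threaded. Near each of them we construct two coordinate systems on the family of steady motions.

First, $\theta=(\theta_1,\theta_2,\theta_3)$ is a coordinate system. The functions

$$\theta_1,\qquad \frac{\theta_2+\theta_3}{2},\qquad \frac{\theta_2-\theta_3}{\theta_1}$$

are analytic at $s=0$, where they equal $0$, $\Delta\alpha^*$ and $r\nu$. Their Jacobian in $(s,\Delta\alpha^*,r)$ is nonzero there, because $\partial_s\theta_1>0$ and $d(r\nu)/dr>0$.

Second, $(R,E,L)$, in physical units, is a coordinate system. A tangent vector to the family that annihilates these three functions gives a fixed vector of the linearization of $\mathbb P$. Since $1$ is not a multiplier, this vector is zero. The reduced impact state then has zero variation, and so do the parameters.

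We may thus regard $\mathbb P$ as an analytic family of symplectic maps indexed by $\theta$. The multipliers are simple, so an affine symplectic change of variables, analytic in $\theta$, turns the linear part into three rotations through $\pm\theta_j$.

Introduce polar coordinates $(\varepsilon\sqrt{2p_j},\varphi_j)$ in the three planes, with $1<p_j<2$. The map is exact, because it is symplectic on a ball. Its generating function is

$$\varphi\cdot p'+\sum_j\pm\theta_jp_j'+\varepsilon\,\mathcal S_1(\varphi,p',\theta,\varepsilon).$$

We now use the standard device of treating the parameters $\theta_j$ as three more actions, with conjugate angles on which nothing depends. The Hessian of $\sum_j\pm\theta_jp_j$ in $(p,\theta)$ is nonsingular, so the KAM theorem applies with $n=6$.

Call $\theta$ bad if the points whose orbits stay forever in a prescribed small neighborhood of the fixed point form a null set. For every small $\varepsilon$, almost all points over a bad $\theta$ lie outside the invariant tori. Letting $\varepsilon\to0$ shows that the bad values form a null set.

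Hence almost every nearby level $(R,E,L)$ carries a set of trapped states of positive measure. Restoring the azimuth and the time along the flight, and applying Fubini's theorem, proves (b) for almost every $R$ near the chosen radius. Countably many such neighborhoods cover $(0,R_0)$. ∎

**Remark 1.** A heuristic explains why the stick does not slide out. The contact point has effective mass $1/(1+r^2)$. At fixed action, the energy of its rattling across the hoop is proportional to $1+r^2$. This energy acts as a spring that pulls the center-of-mass up toward the hoop.

## 6 Control Design for Juggling

### 6.1 Input and Output

Now let $e\in(0,1]$ and $\Delta\alpha^*<\pi$. Choose a smooth function $\phi$, supported in $(-\tfrac12,\tfrac12)$, with $\phi(t)=t$ near zero. Move the hoop according to

$$Z(t)=Z^*(t)+\sum_kw_k\,\phi(t-t_k^*),$$

where $Z^*$ is the motion constructed in Theorem 1. The input $w_k$ corrects the velocity of the hoop near impact $k$. The output is the timing error $\tau_k=t_k-t_k^*$.

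Fix $L=L^*$ and identify rotated states. Let $X_k\in\mathbb R^8$ be the error in the state at time $t_k^*-1$. The linearized system is

$$X_{k+1}=\mathcal AX_k+\mathcal Bw_k,\qquad \tau_k=\mathcal CX_k. \tag{15}$$

The matrix $\mathcal A$ is invertible, because (4) can be solved backward when $e>0$. We use the observer-based controller

$$w_k=\mathcal K\xi_k,\qquad \xi_{k+1}=\mathcal A\xi_k+\mathcal Bw_k+\mathcal G(\tau_k-\mathcal C\xi_k),\qquad \xi_0=0. \tag{16}$$

Thus $w_k$ depends only on the times of earlier impacts.

**Theorem 3.** *Fix $e\in(0,1]$. For all parameters outside a relatively closed null subset of $(0,\pi/2)\times(0,\pi)\times(0,\ell/2)$, the system (15) is controllable and observable.*

*For these parameters, $\mathcal K$ and $\mathcal G$ can be chosen so that every motion starting sufficiently near the desired one, in state and timing, converges exponentially to a steady motion in the juggler's frame. The limit is the desired motion if $L=L^*$. Otherwise it is a nearby steady motion with the same $R$ and $\delta^*$.*

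The proof occupies the rest of this section. It also uses an auxiliary impact law, in which $\Lambda$ is chosen to keep the loss $\mathcal D$ in (5) at its steady value. This determines $\Lambda$ locally, since $\partial_\Lambda\mathcal D=-\dot f^+\ne0$. Let $\mathcal A_0$ be the corresponding matrix for the hoop motion $Z^*$.

### 6.2 Controllability and Observability

**Lemma 2.** *The matrix $\mathcal A_0$ is symplectic. If $(\mathcal A_0,\mathcal C)$ is observable, then $(\mathcal A,\mathcal B)$ is controllable.*

*Proof.* Treat the incoming state and $\Lambda$ as independent variables, and put $\mathcal B_0=\partial X_{k+1}/\partial\Lambda$.

To first order, $w_k$ changes only $\Lambda$, so $\mathcal B$ is a nonzero multiple of $\mathcal B_0$. The two impact laws also differ only in $\Lambda$, so the range of $\mathcal A-\mathcal A_0$ lies in the span of $\mathcal B_0$. Controllability is invariant under feedback, and it suffices to consider $(\mathcal A_0,\mathcal B_0)$.

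By (4), (5) and $f=0$, the form $p\,dq-E\,dt$ jumps at the impact by $\Lambda\,df+\mathcal D\,dt_k=\mathcal D\,dt_k$. Flight preserves the exterior derivative of this form. The symplectic forms at consecutive sampling times therefore satisfy

$$\omega_{k+1}-\omega_k=d\mathcal D\wedge dt_k.$$

Holding $\mathcal D$ constant shows that $\mathcal A_0$ is symplectic. Contracting with $\partial_\Lambda$ gives $\omega(\mathcal B_0,\mathcal A_0X)=-\dot f^+\,\mathcal CX$. Hence

$$\omega(\mathcal A_0^{-j-1}\mathcal B_0,X)=-\dot f^+\,\mathcal C\mathcal A_0^jX,\qquad j\ge0.$$

Observability now implies that the vectors $\mathcal A_0^{-j-1}\mathcal B_0$ span $\mathbb R^8$. ∎

**Lemma 3.** *Fix $r>0$ and $\Delta\alpha^*<\pi/2$. For sufficiently small $s>0$ and every $e\in(0,1]$, both $(\mathcal A,\mathcal C)$ and $(\mathcal A_0,\mathcal C)$ are observable.*

*Proof.* Suppose that one of the pairs has an unobservable eigenvector, with eigenvalue $\lambda\neq0$. The corresponding solution has $\tau_k=0$ and $T_k=0$ for all $k$, and $\tilde L=0$. To first order the hoop is at height zero at each impact, so (8) and (10) hold unchanged. Consecutive impact configurations and times determine the state, so it suffices to show that $x,z,b,y,a,\psi$ vanish.

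We use the coordinates $(U,V)$ and the formula (A2) from the Appendix.

*Case $\lambda=1$.* Equation (8) gives $U=0$, and the second line of (10) gives $\psi=0$. The first line of (10), together with $\tilde L=0$, puts $(z,b,V)$ in the kernel of $(G+M)|_{U=T=0}$. The determinant of this form is a nonzero multiple of $P_0(0)$, which is nonzero by Lemma 1. The solution therefore vanishes.

*Case $\lambda=-1$.* The terms in $G$ cancel in the first line of (10). The form $M$ is nondegenerate on the constraint plane for small $s$, so $x=z=b=0$. Now $\psi_k=-(a_k/s-y_k/h)$, and the second line of (10) puts $(y,a)$ in the kernel of $G+N$ restricted to these two variables. At $s=0$ this form is

$$(1+r^2)\big[B^2U^2+(B^2-A^2)V^2\big],$$

which is nondegenerate. The solution again vanishes.

*Case $\lambda\ne\pm1$.* The amplitude in (13) is in the kernel of $Q_\mu|_{T=0}$. By Lemma 1, $\mu$ is a simple positive root of $P_0$. Hence $|\lambda|=1$ and the amplitude may be taken real. By (10), $\lambda^{-k}\tilde\Lambda_k$ is also real.

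Consider the linearization of the energy balance (5). Since $f$ is even in $\psi$, its right side is a real linear combination of $\tilde\Lambda_k,x_k,z_k,b_k$. This holds both for the loss (6) and for a constant loss. Its left side is

$$\tilde E_k-\tilde E_{k-1}=\tfrac12\lambda^k(\lambda-\lambda^{-1})\,\tilde E,$$

where $\tilde E$ is evaluated on the real amplitude. After division by $\lambda^k$, one side is real and the other is imaginary. Thus $\tilde E=0$, whatever the value of $e$.

Put $v_j=u_j/\cos\sigma$ for $j=3,4$. When $T=0$ we have $x=Au_1-Bu_2$ and $b=cAv_3-Bv_4$. The constraint and the equations $\tilde L=0$ and $\tilde E=0$ become

$$
\begin{aligned}
sz&=cA(u_1+rv_3)-B(cu_2+rv_4),\\
A(cu_2+rv_4)&=B\big(cu_1+rv_3/(\eta c)\big),\\
cu_1&=-sAz-(r/c)\,v_3\cos^2\sigma.
\end{aligned}
$$

Substituting the last two equations in the first gives

$$2sA^3z=\frac{rB^2}{c}\left(\cos2\sigma-\frac1\eta\right)v_3.$$

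The factor in parentheses is $O(s^2)$, so

$$z=O(s)\,u_3. \tag{17}$$

We show that (17) fails at each root of $P_0$.

At the root tending to zero, the $(b,U,V)$ block of $Q_\mu$ has a bounded inverse. Indeed, its $UU$ entry tends to infinity, its other entries stay bounded, and its $(b,V)$ block tends to $(1+r^2)\operatorname{diag}(A^2,B^2-A^2)$. The coupling of this block to $z$ is $O(s)$. Hence $(b,U,V)=O(s)z$, and (17) forces the amplitude to vanish.

At either root tending to $\mu_0$, normalize $b=B$. By (A2), $(x,y,a)\to(-rB,rA,-A)$. Thus $u_3\to0$, and (17) gives $z/s\to0$. On the other hand, stationarity of $Q_\mu$ in $z$ reads

$$\mu z+(1+\mu)\frac{\eta sA^2}{r}b+\frac sc\Big[(1+\mu)B^2x+Au_1+Bu_2\Big]=0.$$

The bracket tends to $-rB+0+rB=0$. Therefore $z/s\to-B/r\ne0$, a contradiction. ∎

### 6.3 Hybrid Orbit Stabilization

*Proof of Theorem 3.* The impacts are transversal. The polar coordinates are regular at mid-flight because $B>0$. The matrices in (15) depend on $Z^*$ only through $w^*$. They are therefore real-analytic on the connected parameter set.

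The product of the controllability and observability determinants is analytic, and Lemmas 2 and 3 show that it is not identically zero. Its zero set is relatively closed and has measure zero.

Outside this set, choose $\mathcal K$ and $\mathcal G$ so that $\mathcal A+\mathcal B\mathcal K$ and $\mathcal A-\mathcal G\mathcal C$ have all eigenvalues inside the unit circle. The fixed point of the smooth nonlinear closed-loop map is then exponentially stable.

The conserved quantity $L$ enters this map as a parameter. By the implicit function theorem, the stable fixed point persists for $L$ near $L^*$, with a locally uniform neighborhood of attraction. It describes a motion with one normal impulse in each period $\delta^*$ that repeats up to rotation, which is a steady motion. ∎

**Remark 2.** The restrictions concerning rotation and $L$ cannot be removed with this device. No vertical motion of the hoop changes $L$, and rotated motions have identical impact times.

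## 7 Special Cases

### 7.1 Planar Juggling

For $\Delta\alpha^*=\pi$ we have $A=1$, $B=0$ and $\sigma=\beta^*$. The form (12) splits into a transverse part in $(y,a)$ and an in-plane part. Put $\zeta=1/(1+\mu)$. The transverse determinant vanishes at

$$\zeta_\perp=\frac{\eta s^2c^2}{r^2+\eta c^2}\in(0,1).$$

Let $C=r^2+\cos2\beta^*$. For $C\neq0$, eliminating $T$ reduces the in-plane part of $G$ to $x^2+b^2-(1+4s^2/C)z^2$. The in-plane determinant then vanishes when

$$(1+r^2)^2\zeta^2-\big[(r^2+c^2)C+2\beta^*(1+r^2)\sin2\beta^*\big]\zeta+C\Big(\beta^*\sin2\beta^*+\frac{\beta^{*2}}{r^2}\Big)=0. \tag{18}$$

The motion in the fixed hoop is elliptic if (18) has two distinct roots in $(0,1)$, both different from $\zeta_\perp$. It is unstable if $C<0$, because (18) then has a negative root.

Consider the uniform stick of [1], with $\ell=0.5$ m, at $\beta^*=\pi/3$. Condition (7) holds. Choosing $r^2=5/2$ gives

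$$r^*\approx0.228\ \text{m},\qquad R\approx0.245\ \text{m},\qquad \delta^*\approx0.184\ \text{s}.$$

The roots of (18) are approximately $0.364$ and $0.603$, and $\zeta_\perp\approx0.146$. This motion is elliptic, and so are all sufficiently close nonplanar motions. Passive linear stability is therefore not confined to small inclinations. With the longer flight $\delta^*=0.6$ s we have $C<0$, and the planar motion is unstable.

**Remark 3.** When $B=0$, the transverse equations involve neither $\tau_k$ nor $\tilde\Lambda_k$. Their multipliers stay on the unit circle under any controller (16). Planar motions thus cannot be included in Theorem 3: precession is what couples the transverse motion to the impact times.

### 7.2 Steady Precession

Consider the stick sliding on the hoop, as in [1, Section 7.2]. Choose the time unit so that $\dot\alpha^*=1$. Then $h=sc^2/r$ and the contact multiplier equals $h>0$.

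Let $y$ and $a$ now be the variations of $h\dot\vartheta$ and $s\dot\alpha$. On $cx+rb=sz$, twice the quadratic part of the Lagrangian is

$$\dot x^2+\dot z^2+\dot b^2+(y+2x)^2+(a+2cb)^2-3(x^2+b^2)+\frac{2s}{r}bz+\frac{s^2c^4}{r^2+c^2}\psi^2.$$

For an oscillation of frequency $\sqrt\mu$, eliminating $y$ and $a$ leaves

$$\mu(x^2+z^2+b^2)-3(x^2+b^2)+\frac{2s}{r}bz+\frac{4(c^3b-rx)^2}{r^2+c^4+(r^2+c^2)\mu}.$$

With $\kappa=r^2$ and $\gamma=c^2$, this form is degenerate on the constraint plane when the following cubic vanishes:

$$
\begin{aligned}
\Pi(\mu)={}&\Big[(\mu-3)\big((1+\kappa)\mu-s^2\big)-\frac{s^2\gamma}{\kappa}\Big]\big[\kappa+\gamma^2+(\kappa+\gamma)\mu\big]\\
&+4\big[(\mu-3)s^2(\kappa+\gamma^3)+\mu(\kappa+\gamma^2)^2+2s^2(\kappa+\gamma^2)\big].
\end{aligned}
$$

**Proposition 2.** *There is $\kappa_0<3$ such that steady precession with $mr^{*2}/J>\kappa_0$ is linearly stable, at fixed $L$ and up to rotation, for every $\beta^*\in(0,\pi/2)$. This includes a uniform stick that touches the hoop sufficiently near its tip.*

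*Proof.* Direct evaluation gives

$$
\begin{aligned}
\Pi(0)&=-s^2\big[\kappa+\gamma-11\gamma^2+12\gamma^3+\gamma^3/\kappa\big],\\
\Pi(1)&=-s^2\gamma\big[6\kappa+2-6\gamma+12\gamma^2+\gamma(1+\gamma)/\kappa\big],\\
27\,\Pi(\tfrac13)&=4\kappa^2-8\kappa(1+4\gamma-6\gamma^2)+(18\gamma^2-16\gamma)^2-20s^2\gamma-9s^2\gamma^2(1+3\gamma)/\kappa.
\end{aligned}
$$

The first two are negative for $\kappa\ge2$. The third increases with $\kappa$ for $\kappa\ge2$, since $1+4\gamma-6\gamma^2\le5/3$. At $\kappa=3$ it equals

$$(18\gamma^2-16\gamma+3)^2+(3\gamma^2-\gamma)^2+(52\gamma^2-20\gamma+3)>1.$$

By compactness it stays positive for all $\gamma\in[0,1]$ and all $\kappa$ above some $\kappa_0\in(2,3)$.

The leading coefficient of $\Pi$ is positive. Hence $\Pi$ has a root in each of $(0,\tfrac13)$, $(\tfrac13,1)$ and $(1,\infty)$. These give three distinct real frequencies for the three reduced degrees of freedom. For a uniform stick, the tip corresponds to $\kappa=3$. ∎

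## 8 Conclusions

The hoop that arises in [1] as a limit can juggle the stick at finite precession angles. A fixed elastic hoop supports an open family of linearly stable juggling motions. For almost every small radius it holds the stick forever from a set of initial states of positive measure. A vertically actuated hoop that detects only impact times locally stabilizes almost every steady motion, for any $e\in(0,1]$, up to rotation and at fixed angular momentum.

The model neglects friction and the thickness of the stick and the wire. We have not proved Lyapunov stability for the fixed hoop, described the exceptional set of Theorem 3 explicitly, or estimated regions of attraction. Whether a vertically vibrating inelastic hoop can make a steady motion attracting with no measurement at all remains open.

## Appendix: Proof of Lemma 1

Use the coordinates $(z,b,U,V,S)$ defined by

$$x=\frac{sz-rb}{c},\qquad y=\eta c^2V-rU,\qquad a=rV+U,\qquad T=\frac{rS}{s}. \tag{A1}$$

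Then $N=A^2(r^2+\eta c^2)U^2$, and $\tilde L$ is a nonzero multiple of $\partial_VG$.

The coefficients of $Q_\mu$ are analytic at $s=0$, and $Q_\mu$ is invariant under $(s,z)\mapsto(-s,-z)$. Thus the entries coupling $z$ to the other variables are odd in $s$, and all other entries are even. At $s=0$,

$$Q_\mu=\mu z^2+(1+r^2)\Big[(B^2\mu+A^2)\Big(b^2+\frac{U^2}{\mu}\Big)+4AB\,bU+(BV-AS)^2-A^2V^2\Big]. \tag{A2}$$

Normalize $P$ by dividing it by $-A^4(1+r^2)^4$. When $B>A$, divide $P_0$ by $(B^2-A^2)(1+r^2)^3$. Both polynomials are then even in $s$ and have the form

$$\mu(B^2\mu-A^2)^2+O(s^2).$$

We need their values at $\mu_0$ and at $0$. In each case we use the fact that a scalar Schur complement is the stationary value of the quadratic form over the other variables.

**Value at $\mu_0$.** Fix $b=B$. The stationary point has $z=sz'$ with $z'$ bounded, and $(U,V,S)=(-A,0,0)+O(s^2)$. Replacing $(U,V,S)$ by $(-A,0,0)$ changes the value by $O(s^4)$, so the same calculation serves for $P$ and $P_0$.

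Now $y=rA$, $a=-A$, and $u_1,u_3=O(s^2)$. Consequently

$$x^2+u_1^2-u_2^2=2u_1^2-r^2A^2,\qquad \eta b^2+u_3^2-\eta u_4^2=(1+\eta)u_3^2-\eta A^2.$$

Also $(1+\mu_0)B^2=1$ and $(1+\mu_0^{-1})N=A^2(r^2+\eta c^2)$. Adding the terms gives

$$Q_{\mu_0}=s^2\big[-3A^2+\mu_0(z'^2+2Bz'/r)\big]+O(s^4).$$

The stationary value is $-s^2A^2(3+r^{-2})+O(s^4)$. Divide by $b^2=B^2$ and multiply by $2B^2\mu_0^2/(1+r^2)$, which is the normalized contribution of the complementary block in (A2). For both polynomials, the value at $\mu_0$ is

$$-s^2A^2\mu_0^2\nu^2+O(s^4). \tag{A3}$$

**Value at $0$.** As $\mu\to0$, the factor $\mu$ selects the minor of $G+M$ with $U=0$. The normalized value is $A^4+O(s^2)$ times the stationary value of this form at $z=1$. Put $(b,V,S)=s(b',V',S')$. Up to $O(s^2)$,

$$
\begin{aligned}
\frac{G+M}{s^2}={}&A^2\big[(1-rb')^2+b'^2+2b'/r\big]\\
&+4A(BV'-AS')+(1+r^2)\big[(BV'-AS')^2-A^2V'^2\big].
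\end{aligned}
$$

The first line has stationary value $A^2(3-r^{-2})/(1+r^2)$. The second has stationary value $-4A^2/(1+r^2)$. Their sum is $-A^2/r^2$, so

$$P(0)=-s^2A^6/r^2+O(s^4). \tag{A4}$$

For $P_0$ we set $S'=0$. The stationary value of the second line is then multiplied by $B^2/(B^2-A^2)>1$. Hence the coefficient of $s^2$ in $P_0(0)$ is also negative.

**Roots.** Substitute $\mu=s^2\mu'$ or $\mu=\mu_0+s\mu'$, and divide by $s^2$. By (A3) and (A4), the equation $P=0$ becomes, at $s=0$,

$$A^4\mu'=A^6/r^2\qquad\text{or}\qquad B^4\mu'^2=A^2\mu_0\nu^2.$$

These equations have simple real roots, and the analytic implicit function theorem gives (14). The same argument applies to $P_0$, with a different positive constant in the first equation. ∎
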